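# Echoes in Symmetric Minibatch Splitting Langevin Dynamics: Sharp Stepsize Limits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMS-UBU sampler visits its minibatches in a random order and then in the reverse order. The reversal secures second order accuracy, and we ask what it costs in stepsize. We consider Gaussian targets in dimension $d$ with minibatch curvatures in $[m,M]$ and $\kappa=M/m$, at the friction $\sqrt m$ used for localized posteriors. Independent minibatches allow stepsizes of order $\sqrt m/M$ in every dimension. We prove that the stability limit of SMS-UBU, taken uniformly over the number $N$ of minibatches, is smaller by a factor $\Theta(\sqrt{\min\{d,\kappa\}})$. For a given $N$ between orders $\sqrt\kappa$ and $\kappa^{3/2}$, and unrestricted $d$, the factor is $\Theta(N^{1/2}\kappa^{-1/4})$. The cause is an echo: flat directions record a stiff oscillation during the forward sweep and replay it, in resonance, during the backward sweep. The matching convergence results rest on a dimension-free inequality for products of matrices sampled without replacement.

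## 1 INTRODUCTION

Kinetic Langevin samplers can be applied to large datasets by using one minibatch per step. Drawing the minibatches independently introduces a bias of first order in the stepsize $h$ (Lu et al., 2025; Paulin and Whalley, 2026). Paulin, Whalley, Chada and Leimkuhler (2025) showed that a forward/backward sweep, combined with the UBU integrator, restores second order. They called the method SMS-UBU. They also proved that at large stepsizes it obeys a bias bound of the same form as the one they obtained for independent minibatches. In their theory, the reversal therefore comes at no cost.

That theory requires a friction $\gamma\ge\sqrt{8M}$, where $M$ bounds the curvature, but the method is run at much lower friction. The neural network experiments of Paulin et al. (2025) add a localizing term $\|x-x^*\|^2/(2\rho^2)$ to the loss and take $\gamma=1/\rho$. For a convex loss this is $\sqrt m$, with $m$ the lower curvature bound. A similar gap between theory and practice is pointed out by Paulin, Jung and Benczúr (2026). At low friction the chain relaxes in about $1/(\gamma h)$ steps, so the largest usable stepsize limits its efficiency.

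In this article we ask whether reversing the data lowers that stepsize, and by how much. The answer depends on the dimension. Suppose that the minibatches share a stiff direction, such as an intercept, and that each also touches a flat direction of its own. The forward sweep writes successive values of the stiff coordinate into different flat coordinates. The backward sweep reads them out in reverse. A reversed sinusoid has the same frequency as the original, so the stiff coordinate is driven at resonance. We call this an *echo*, by analogy with acoustic time reversal mirrors (Fink, 1992).

We make three contributions: (i) contraction and Wasserstein bounds for SMS-UBU on Gaussian targets at low friction, for any number of minibatches and noncommuting Hessians; (ii) linear regression posteriors showing that our stepsize conditions are sharp up to absolute constants, and that ordinary reshuffling tolerates polynomially larger steps; and (iii) a dimension-free moment bound for matrix products whose factors are drawn without replacement and then reused.

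Section 2 describes the algorithms and earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in the supplement.

## 2 Methodology

We first recall the UBU integrator and then the three minibatch schedules that we compare.

### 2.1 Kinetic Langevin dynamics and discretizations

For a potential $f$ on $\mathbb R^d$, the diffusion
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t$$
preserves $\bar\pi(dx,dv)\propto e^{-f(x)-|v|^2/2}dx\,dv$. Let $\mathcal U$ be its exact flow over time $h/2$ with the force removed:
$$\mathcal U(x,v)=\Big(x+\frac{1-e^{-\gamma h/2}}{\gamma}v,\ e^{-\gamma h/2}v\Big)+\xi .$$
Here $\xi$ is a fresh centred Gaussian vector. A UBU step applies $\mathcal U$, then the kick $v\mapsto v-h\nabla f(x)$, then $\mathcal U$ again (see Sanz-Serna and Zygalakis, 2021).

### 2.2 Stochastic gradient algorithms

Write $f=\frac1N\sum_{j=1}^Nf_j$ with $N\ge2$, so that $\nabla f_j$ is the gradient estimate from minibatch $j$. Each step uses one $\nabla f_j$ in its kick. The schedule is independent of the Gaussian noise and is one of the following.

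- **SG-UBU:** the labels are independent and uniform.
- **RR-UBU:** each epoch uses $\sigma(1),\dots,\sigma(N)$, for a fresh uniform permutation $\sigma$.
- **SMS-UBU:** each sweep uses $\sigma(1),\dots,\sigma(N),\sigma(N),\dots,\sigma(1)$, for a fresh uniform permutation $\sigma$.

*Remark 1.* Symmetric sweeps appear in Hamiltonian Monte Carlo (Cobb and Jalaian, 2021) and in gradient descent (Rajput et al., 2022). The closest analysis at low friction is that of Shaw and Whalley (2025), who establish the order of their bias for the heavy-ball method. Our subject is the stability limit and its dependence on $d$, $N$ and $\kappa$.

*Remark 2.* Without the Gaussian noise, the positions at the kicks follow the heavy-ball recursion with momentum $e^{-\gamma h}$, so our contraction and growth estimates also apply to that optimizer. Bou-Rabee (2026) uses this kind of correspondence for full-gradient splittings. Heavy ball with independent minibatches is studied by Kidambi et al. (2018), Bollapragada et al. (2022) and Morwani et al. (2026). Banman et al. (2022) show that it can resonate with a periodically shifting data distribution. In our setting every label is uniformly distributed, and the resonant signal is generated by the chain itself.

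## 3 Theory

We state the assumptions, then sufficient conditions for convergence, and finally the examples that match them. The letters $c,C>0$ and the symbols $O$ and $\asymp$ involve only absolute constants, which may change between occurrences.

### 3.1 Assumptions

**Assumption 1.** $f_j(x)=\frac12x^TH_jx$, where $H_j$ is symmetric and $mI\preceq H_j\preceq MI$.

**Assumption 2.** The friction is $\gamma=\sqrt m$.

Both are in force throughout. For quadratic losses, control variates at the minimizer produce the form in Assumption 1 after a translation. A smaller friction is covered by lowering $m$. We put $H=\frac1N\sum_jH_j$ and $\kappa=M/m$. For $z=(x,v)$ we use the norm
$$\|z\|^2=x^THx+|v|^2,$$
and $\mathcal W_2$ is the Wasserstein distance in this norm. Under $\bar\pi$ we have $\mathbb E\|z\|^2=2d$.

### 3.2 Convergence of the numerical method

Let $z_k$ be the state after $k$ steps, with law $\bar\pi_k$. Let $A_{k:l}$ be the linear part of the map from $z_l$ to $z_k$. This random matrix propagates the difference between two synchronously coupled chains. Define
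$$T=\min\{Nh,\,1/\gamma\},\qquad \varepsilon=\frac{hM}{\gamma}\big(1+\sqrt M\,T\big).$$
The time $T$ measures how long a record is kept before it is replayed or damped.

**Theorem 1.** *The following hold for SMS-UBU, for every $N$ and $d$.*

*(a) If $\varepsilon\le c$, then for all $0\le l\le k$ and $z\in\mathbb R^{2d}$,*
$$\mathbb E\|A_{k:l}z\|^2\le Ce^{-\gamma h(k-l)/2}\|z\|^2,\tag{1}$$
$$\mathcal W_2(\bar\pi_k,\bar\pi)\le Ce^{-\gamma hk/4}\,\mathcal W_2(\bar\pi_0,\bar\pi)+C\sqrt{\varepsilon d}.\tag{2}$$

*(b) If $hM\sqrt d/\gamma\le c$, then (1) holds with prefactor $C\sqrt\kappa$.*

*For SG-UBU, part (a) holds with $hM/\gamma$ in place of $\varepsilon$.*

The statement about SG-UBU is elementary and is included for comparison.

*Remark 3.* Paulin et al. (2025) also redraw the partition of the data at every sweep. Theorem 1 extends to that version by conditioning on the partitions, provided every possible minibatch satisfies Assumption 1. The examples below have batch size one, for which the two versions coincide.

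### 3.3 Sharpness of the stepsize conditions

The next result shows that the extra factor $\sqrt M\,T$ in $\varepsilon$ is necessary. Both targets have $H_j=mI+\mu a_ja_j^T$, so they are posteriors of linear regressions with a Gaussian prior.

**Theorem 2.** *Consider SMS-UBU with $h\le\gamma/M$.*

*(a) For every $N$ there are a target in dimension $N+1$, an integer $\ell\le N$ and $z\ne0$ such that, for every permutation,*
$$\|A_{N+\ell:N-\ell}\,z\|\ge\big(c\,hM^{3/2}T^2-C\big)\|z\|.$$

*(b) If $Nh\gamma\le c$ and $\varepsilon\ge C$, there are a target in dimension at most $18N^2h^2M$ and a starting point $z_0\ne0$ such that*
$$\mathbb E\,z_{2Nl}=\Lambda^lz_0\quad(l\ge0),\qquad \Lambda\ge1+c\min\{1,N^2h^3M^{3/2}\}.$$

When a sweep is short compared with the damping time, (b) gives exponential divergence in every Wasserstein distance. For longer sweeps, (a) gives an amplification of at least $c\varepsilon-C$ at the middle of every sweep. Thus, for every $N$, estimate (1) fails once $\varepsilon$ is large.

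We call the chain *stable* if $\sup_k\mathbb E\|z_k\|^2<\infty$ for every starting point. The *stability limit* $h_*$ of a class of targets is the supremum of those $\bar h$ for which the chain is stable on the whole class at all $h\le\bar h$.

**Corollary 3.** *Fix $m$ and $M$. The stability limit of SMS-UBU is as follows.*

*(a) For targets of dimension $d$ with any number of minibatches, and $d,\kappa\ge C$,*
$$h_*\asymp\frac{\gamma}{M}\cdot\frac1{\sqrt{\min\{d,\kappa\}}}.$$

*(b) For targets of any dimension with $N$ minibatches, and $C\sqrt\kappa\le N\le c\kappa^{3/2}$,*
$$h_*\asymp\frac\gamma M\cdot\frac{\kappa^{1/4}}{\sqrt N}.$$

SG-UBU can be run so that one relaxation time takes $O(\kappa)$ steps. At the limit in (a), SMS-UBU needs order $\kappa\sqrt{\min\{d,\kappa\}}$ steps. In bounded dimension the loss is only a constant factor, so scalar test problems cannot reveal it.

Our last result attributes the loss to the reversal rather than to sampling without replacement. It also shows that the growth occurs on typical runs.

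**Theorem 4.** *There is an absolute constant $c_0>0$ with the following properties. If $N\le\kappa^{2/3}$ and $h\le c_0\gamma/M$, then RR-UBU satisfies (1) on every target. If $\kappa\ge C$, $N=\lfloor\kappa^{2/3}\rfloor$ and $h=c_0\gamma/M$, there are a target, $z\neq0$ and $k\le\kappa$ for which SMS-UBU satisfies*
$$\mathbb P\big(\|A_{k:0}z\|\ge e^{c\kappa^{1/6}}\|z\|\big)\ge 9/10 .$$

## 4 Conclusion

At low friction, reversing the data lowers the worst-case stability limit by a factor of order $\sqrt{\min\{d,\kappa\}}$. The echo accounts for the whole of this loss. Our convergence bounds are restricted to Gaussian targets, while the lower bounds apply to any class containing our regression examples. We have not tested whether echoes affect trained neural networks. It remains open whether some other schedule has strong order two together with the stability limit of independent sampling.

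---

# Supplementary Materials

We write
$$\eta=h\sqrt M,\qquad g=\gamma h,\qquad\text{so that}\quad g\le\eta\le\eta^2/g=hM/\gamma .$$
Sections A, C and D assume that $\eta$ is below a small absolute constant, which holds wherever their estimates are applied. We regard $\mathbb C^d$ as a real Euclidean space, with imaginary unit $\mathrm i$. The symbol $\mathbb E_j$ denotes the average over $j\in\{1,\dots,N\}$.

## A Reduction to a perturbed rotation

Let $A_j$ be the linear part of a step that uses minibatch $j$. Put $\tilde h=(2/\gamma)\sinh(g/2)$. For $\lambda\in[m,M]$, define $\varphi(\lambda)\in(0,\pi/2)$ and $\omega(\lambda)$ by
$$\cos\varphi=\cosh(g/2)-h\tilde h\lambda/2,\qquad \omega=\sin\varphi/\tilde h .$$
Since $\lambda\ge\gamma^2$, Taylor expansion gives
$$\varphi(\lambda)=h\sqrt{\lambda-m/4}\,(1+O(\eta^2)),\qquad \lambda/2\le\omega(\lambda)^2\le2\lambda.\tag{3}$$

**Lemma 5.** *Let $mI\preceq H^\circ\preceq MI$, and set $V_j=H_j-H^\circ$, $\Phi=\varphi(H^\circ)$ and $\Omega=\omega(H^\circ)$. There is a real-linear change of variables $z\mapsto\zeta\in\mathbb C^d$, acting separately on each eigendirection of $H^\circ$, such that $|\zeta|^2\asymp x^TH^\circ x+|v|^2$ and $A_j$ becomes*
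$$\zeta\mapsto e^{-g/2}e^{-\mathrm i\Phi}\big(\zeta-\mathrm ihV_j\Omega^{-1}\operatorname{Re}\zeta\big).\tag{4}$$

*Proof.* In the variables $(x,v+\gamma x/2)$ we have $A_j=e^{-g/2}FBK_jBF$, where
$$F=\exp\left(\frac h2\begin{pmatrix}0&I\\ \frac{\gamma^2}4I&0\end{pmatrix}\right),\quad B=\begin{pmatrix}I&0\\-\frac h2H^\circ&I\end{pmatrix},\quad K_j=\begin{pmatrix}I&0\\-hV_j&I\end{pmatrix}.$$
In the variables $(x',w')=BF(x,v+\gamma x/2)$ the step is therefore $e^{-g/2}(BF^2B)K_j$. On each eigendirection, $BF^2B$ has determinant one, both diagonal entries equal to $\cos\varphi$, and upper right entry $\tilde h$. Hence it multiplies $\zeta=\Omega x'+\mathrm iw'$ by $e^{-\mathrm i\Phi}$, which gives (4).

In the norm $(x^TH^\circ x+|v|^2)^{1/2}$, the first change of variables is within $1/2$ of the identity, and $BF=I+O(\eta)$. Together with (3), this gives the equivalence of norms. ∎

Consider $n$ consecutive steps with labels $j_0,\dots,j_{n-1}$. By (4), they send $u\in\mathbb C^d$ to $e^{-gn/2}e^{-\mathrm in\Phi}Yu$, where
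$$Yu=u-\mathrm ih\sum_{t=0}^{n-1}e^{\mathrm it\Phi}V_{j_t}y_t,\qquad y_t=y_t^0-h\sum_{s<t}S_{t-s}V_{j_s}y_s,\tag{5}$$
$$y_t^0=\Omega^{-1}\operatorname{Re}(e^{-\mathrm it\Phi}u),\qquad S_t=\Omega^{-1}\sin(t\Phi).$$
Substituting repeatedly gives the finite expansion $Yu=u+\sum_{k\ge1}X_k$, with
$$X_k=\mathrm i(-h)^k\sum_{t_k>\dots>t_1}e^{\mathrm it_k\Phi}V_{j_{t_k}}S_{t_k-t_{k-1}}\cdots S_{t_2-t_1}V_{j_{t_1}}y^0_{t_1}.\tag{6}$$
From (3) and $|\sin t\varphi|\le t\sin\varphi$ we have
$$|\Omega y_t^0|\le|u|,\quad\|\Omega S_t\|\le1,\quad\|S_t\|\le\tfrac32\min\{th,1/\gamma\},\quad\|S_t-S_{t-1}\|\le\tfrac32h.\tag{7}$$

We take $H^\circ=H$ everywhere except in the proof of Theorem 2(a). Then $\mathbb E_jV_j=0$ and $\|V_j\|\le M$. Moreover, for every $\Gamma\succeq0$,
$$\mathbb E_jV_j\Gamma V_j\preceq\mathbb E_jH_j\Gamma H_j,\qquad \mathbb E_jV_j^2\preceq\mathbb E_jH_j^2\preceq MH\preceq2M\Omega^2.\tag{8}$$

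## B Products of matrices sampled without replacement

Products of independent matrices are treated by Huang et al. (2022), and sums without replacement by Gross and Nesme (2010). We need products whose factors are dependent and may recur. The proof combines Möbius inversion on set partitions, as used by Pisier (2000), with a row and column factorization in the manner of Buchholz (2001).

**Lemma 6.** *Let $D_1,\dots,D_N$ be real symmetric matrices with*
$$\mathbb E_jD_j=0,\qquad\|D_j\|\le\delta\le1/10,\qquad\|\mathbb E_jD_j^2\|\le\nu.$$
*Let $j_t=\sigma(p_t)$ for $0\le t<n$, where $\sigma$ is a uniform permutation and the deterministic sequence $(p_t)$ takes each value at most twice. Let $L_t$ and $K_{t,s}$ be deterministic real-linear contractions, and let $a_t$ be deterministic vectors with $\mathbb E_j|D_ja_t|^2\le\nu$. Set*
$$X_k=\sum_{t_k>\dots>t_1}L_{t_k}D_{j_{t_k}}K_{t_k,t_{k-1}}\cdots K_{t_2,t_1}D_{j_{t_1}}a_{t_1}.$$
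*Then*
$$\sum_{k\ge1}|\mathbb EX_k|\le e^{23n\nu}-1,\qquad\sum_{k,l\ge1}|\mathbb E\langle X_k,X_l\rangle|\le e^{23n\nu}-1.$$
*If $n\nu\le1$, the terms with $k\ge3$ in the first sum, and those with $k+l\ge3$ in the second, total at most $Cn\nu(\delta+n\nu)$.*

*Proof.* **Words.** Expand $\langle X_k,X_l\rangle$, or $\langle w,X_k\rangle$ for a deterministic unit vector $w$. Each term is a *word* $\langle a',D\cdots Da\rangle$, with contractions between its *letters* $D$. Both end vectors satisfy $\mathbb E_j|D_j\,\cdot\,|^2\le\nu$.

Call the values $p_t$ *slots*. A slot has at most four places in which it can supply a letter, namely two times on each side of the inner product. A word is determined by the places it uses.

**Inversion.** Suppose a word uses a set $P$ of $r$ slots. Its expectation is the sum over injective labellings of $P$, divided by $(N)_r=N(N-1)\cdots(N-r+1)$. Möbius inversion on the partitions $\mathcal P$ of $P$ gives
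$$\sum_{\text{injective labellings}}=\sum_{\mathcal P}\ \prod_{Q\in\mathcal P}(-1)^{|Q|-1}(|Q|-1)!\sum_{\substack{\text{labellings constant}\\ \text{on each block of }\mathcal P}} .$$
Let $e_Q$ be the number of letters supplied by the block $Q$. If some $e_Q=1$, the innermost sum vanishes because $\sum_jD_j=0$. Otherwise we claim that its absolute value is at most
$$\prod_{Q\in\mathcal P}N\nu\,\delta^{e_Q-2}.\tag{9}$$

To see this, give each block a tensor factor $\mathbb R^{N+1}$, with matrix units $E_{jj'}$ indexed by $0\le j,j'\le N$. Replace the rightmost letter of the block by $\sum_jD_j\otimes E_{j0}$, its leftmost letter by $\sum_jD_j\otimes E_{0j}$, and each of its other letters by $\sum_jD_j\otimes E_{jj}$. Tensor $a$ and $a'$ with the zeroth basis vector of every factor. The resulting single word equals the innermost sum.

The three kinds of operator have norms at most $\sqrt{N\nu}$, $\sqrt{N\nu}$ and $\delta$. The two outermost operators, applied to the end vectors, give vectors of norm at most $\sqrt{N\nu}$. This proves (9).

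**Summation.** Let $\Delta=(1+\delta)^4-1<1$. Summing the factor in (9) over the choices of places, a block of $q$ slots has total weight at most
$$w_q=N\nu\delta^{-2}\big(\Delta^q-4\delta\,\mathbf 1_{q=1}\big).$$
If $n'\le\min\{n,N\}$ slots are available, then
$$\binom{n'}r\frac1{(N)_r}\le\frac{(n'/N)^r}{r!}\le\frac{(n/N)^{|\mathcal P|}}{r!}.$$
By the exponential formula, each of the two sums in the lemma is at most
$$\sum_{r\ge1}\frac1{r!}\sum_{\mathcal P}\prod_{Q\in\mathcal P}(|Q|-1)!\,\frac nNw_{|Q|}=\exp\Big(\frac nN\sum_{q\ge1}\frac{w_q}q\Big)-1=e^{n\nu\Psi(\delta)}-1,$$
where $\Psi(\delta)=\delta^{-2}(-\log(1-\Delta)-4\delta)$. This is a power series with nonnegative coefficients, with $\Psi(0)=14$ and $\Psi(1/10)<23$. The first assertion follows.

The part of the majorant that comes from words of two letters is $14n\nu$. The rest is $e^{n\nu\Psi(\delta)}-1-14n\nu$, which is at most $Cn\nu(\delta+n\nu)$ when $n\nu\le1$. ∎

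## C Wasserstein convergence and bias bounds

**Lemma 7.** *Let $\tau$ be either $T$ or $Nh$, and suppose $4hM\tau\le1/10$. For steps within one SMS sweep or one RR epoch, and $|u|=1$, the terms (6) satisfy the hypotheses of Lemma 6 with*
$$\delta=4hM\tau,\qquad\nu=C\eta^2(1+\sqrt M\tau).$$

*Proof.* Put $\Gamma=(\Omega+\tau^{-1}I)^{-1}$ and $\alpha=\|\Gamma^{-1/2}\|$. Take
$$D_j=4h\Gamma^{1/2}V_j\Gamma^{1/2},\qquad K_{t,s}=-\tfrac14\Gamma^{-1}S_{t-s},$$
$$L_t=-\frac{\mathrm i}{\alpha}e^{\mathrm it\Phi}\Gamma^{-1/2},\qquad a_t=\frac\alpha4\Gamma^{-1/2}y_t^0 .$$
These choices reproduce (6), since $\Gamma$ commutes with $S_t$. For $t\le2N$, (7) gives $\|S_t\|\le3\tau$, and hence $\|K_{t,s}\|\le1$. From $\Gamma\preceq\tau I$ we get $\|D_j\|\le\delta$. By (8),
$$\mathbb E_jD_j^2\preceq32h^2M\tau\,\Gamma\Omega^2\preceq32h^2M\tau\,\Omega,\qquad\mathbb E_j|D_ja_t|^2\le2\alpha^2h^2M\tau .$$
It remains to use $\|\Omega\|\le\sqrt{2M}$ and $\alpha^2\le\sqrt{2M}+1/\tau$. ∎

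*Proof of Theorem 1.* **Contraction.** Take $\tau=T$, so that $\delta\le4\varepsilon$ and $\nu=C\varepsilon g$. Let $P=e^{-\mathrm in\Phi}Y$ be the propagator with the factor $e^{-gn/2}$ removed. For steps within a sweep, Lemmas 6 and 7 give
$$\|\mathbb EP-e^{-\mathrm in\Phi}\|\le e^{23n\nu}-1,\qquad\mathbb E|Pu|^2\le e^{69n\nu}|u|^2,\tag{10}$$
where we used $1+3(e^x-1)\le e^{3x}$. Different sweeps are independent and $e^{-\mathrm i\Phi}$ is an isometry, so (10) extends by multiplication to any $n$ consecutive steps. For small $\varepsilon$ we have $69\nu\le g/2$, and (1) follows from Lemma 5.

**Bias.** Expanding the square and using (10),
$$e^{-gn}\,\mathbb E|(P-e^{-\mathrm in\Phi})u|^2\le3e^{-gn}(e^{69n\nu}-1)|u|^2\le Cn\nu e^{-gn/2}|u|^2.\tag{11}$$
Let $U$ be the linear part of $\mathcal U$. A step has the form $z\mapsto A_j(z+U^{-1}\xi)+\xi'$. Therefore
$$z_k=A_{k:0}z_0+\sum_{l=0}^kA_{k:l}\chi_l,\tag{12}$$
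where the $\chi_l$ are independent centred Gaussians, independent of the schedule, with $\mathbb E\|\chi_l\|^2\le Cgd$.

Start from $z_0\sim\bar\pi$, and let $\bar z_k$ be full-gradient UBU with the same initial point and noise. The terms of $z_k-\bar z_k$ given by (12) are orthogonal in $L^2$, so (11) yields
$$\mathbb E\|z_k-\bar z_k\|^2\le Cd\Big(k\nu e^{-gk/2}+g\sum_{n\ge0}n\nu e^{-gn/2}\Big)\le Cd\nu/g\le C\varepsilon d .$$

In the coordinates $(H^{1/2}x,v)$ the target is $\mathcal N(0,I)$. A full-gradient step has linear part and noise covariance
$$\bar A=I+h\begin{pmatrix}0&H^{1/2}\\-H^{1/2}&-\gamma I\end{pmatrix}+O(\eta^2),\qquad\Xi=\begin{pmatrix}0&0\\0&2gI\end{pmatrix}+O(\eta^2).$$
Thus $\bar A\bar A^T+\Xi=I+O(\eta^2)$ in operator norm. Lemma 5 gives $\|\bar A^n\|\le Ce^{-gn/2}$, so $\bar z_k$ is centred Gaussian with covariance $I+O(\eta^2/g)$. Its law is therefore within $C\varepsilon\sqrt d$ of $\bar\pi$. This proves (2) for $\bar\pi_0=\bar\pi$. The general case follows from (1), an optimal coupling of the initial points and the triangle inequality.

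**Part (b).** Normalize $|\Omega^{-1/2}u|=1$ and apply Lemma 6 to $\Omega^{-1/2}X_k$, with
$$D_j=h\Omega^{-1/2}V_j\Omega^{-1/2},\quad K_{t,s}=-\sin((t-s)\Phi),\quad L_t=-\mathrm ie^{\mathrm it\Phi},\quad a_t=\Omega^{1/2}y_t^0 .$$
Here $|a_t|\le1$ and $\|D_j\|\le2hM/\gamma\le1/10$. To bound the variance, let $\alpha_j=\|H_j^{1/2}\Omega^{-1}H_j^{1/2}\|$. Then
$$H_j\Omega^{-1}H_j\preceq\alpha_jH_j,\qquad\mathbb E_j\alpha_j^2\le M\,\mathbb E_j\operatorname{tr}(H_j\Omega^{-2})\le2Md .$$
Cauchy–Schwarz and (8) give $(\mathbb E_j\alpha_jH_j)^2\preceq4M^2d\,\Omega^2$. The square root is operator monotone, so $\mathbb E_j\alpha_jH_j\preceq2M\sqrt d\,\Omega$. By (8) we may therefore take $\nu=2\eta^2\sqrt d$, which satisfies $69\nu\le g/2$.

We obtain (10) in the norm $|\Omega^{-1/2}\cdot|$. Returning to the squared Euclidean norm costs a factor $\|\Omega\|\|\Omega^{-1}\|\le2\sqrt\kappa$.

**SG-UBU.** By (4), (8) and independence, $\mathbb EP=e^{-\mathrm in\Phi}$ and $\mathbb E|Pu|^2\le(1+2\eta^2)^n|u|^2$. So (10) holds with $\nu=\eta^2$, and the rest of the proof of (a) is unchanged. ∎

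## D The echo

In this section we write
$$\theta=N\eta,\qquad b=N^2\eta^3,\qquad R=N\eta^2+b^2 .$$
The echo will have size $b$ per sweep, and $R$ will bound all other effects.

**Lemma 8.** *Suppose $N\eta^2+b\le c$. For a complete RR epoch or SMS sweep,*
$$\|\mathbb EY-I-\mathcal E\|\le CR,\qquad\mathbb E|(Y-I)u|^2\le CR|u|^2 .$$
*For RR, $\mathcal E=0$. For SMS,*
$$\mathcal Eu=\frac N{N-1}\sum_{s=0}^{N-1}G_{2N-1-s,\,s},\qquad G_{t,s}=\mathrm ih^2e^{\mathrm it\Phi}\,\mathbb E_j[V_jS_{t-s}V_j]\,y_s^0 .$$

*Proof.* Let $|u|=1$ and use Lemma 7 with $\tau=Nh$. By Lemma 6, the terms of degree at least three contribute $O((N\eta^2+b)^2)=O(R)$ to both estimates. Also $\mathbb EX_1=0$. It remains to treat $\mathbb E|X_1|^2$ and $\mathbb EX_2$.

Write $X_1=\sum_p\psi_p(\sigma(p))$. We have $\mathbb E_j\psi_p(j)=0$, and $\mathbb E_j|\psi_p(j)|^2\le8\eta^2$ by (8). For $p\ne p'$,
$$\mathbb E\langle\psi_p(\sigma(p)),\psi_{p'}(\sigma(p'))\rangle=-\frac{\mathbb E_j\langle\psi_p(j),\psi_{p'}(j)\rangle}{N-1}.$$
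Hence $\mathbb E|X_1|^2\le16N\eta^2$. The same identity for distinct slots gives
$$\mathbb EX_2=\mathcal Eu-\frac1{N-1}\sum_{s<t}G_{t,s}.$$

We bound the last sum by parts. For any real matrix $S$, Cauchy–Schwarz and (8) give
$$|\Omega^{-1}\mathbb E_j[V_jSV_j]y_s^0|\le2M\|S\|.\tag{13}$$
Let $J_t=e^{\mathrm it\Phi}(e^{\mathrm i\Phi}-I)^{-1}$. Then $J_{t+1}-J_t=e^{\mathrm it\Phi}$, and $\|J_t\Omega\|\le1/h$ because $|e^{\mathrm i\varphi}-1|\ge\sin\varphi$. Since $S_0=0$,
$$\sum_{t=s+1}^{n-1}e^{\mathrm it\Phi}V_jS_{t-s}=J_nV_jS_{n-1-s}-\sum_{t=s+1}^{n-1}J_tV_j(S_{t-s}-S_{t-s-1}).$$
By (7) and (13), $|\sum_{t>s}G_{t,s}|\le6n\eta^2$ for each $s$. Summing over $s<n\le2N$ and dividing by $N-1$ gives $O(N\eta^2)$. ∎

Both examples involve a stiff eigenvalue $m+\mu$ and a flat eigenvalue. We denote the corresponding values of $(\varphi,\omega)$ by $(\varphi_0,\omega_0)$ and $(\varphi_1,\omega_1)$.

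**Lemma 9.** *Suppose $m\le M/8\le\mu\le M/4$ and $2\ell\varphi_1\le1$. For $u\in\mathbb C$ put*
$$\mathcal E_\ell u=\frac{\mathrm ih^2\mu^2}{\omega_0}\sum_{s=0}^{\ell-1}w_se^{\mathrm i(2\ell-1-s)\varphi_0}\operatorname{Re}(e^{-\mathrm is\varphi_0}u),\qquad w_s=\frac{\sin((2\ell-1-2s)\varphi_1)}{\omega_1}.$$
*Then $\mathcal E_\ell=\beta\mathcal R+O(\ell\eta^2)$, where $\mathcal R$ is a reflection of the plane $\mathbb C$ and $\beta\asymp\ell^2\eta^3$.*

*Proof.* Write the real part as $\frac12(e^{\mathrm is\varphi_0}\bar u+e^{-\mathrm is\varphi_0}u)$. In the coefficient of $\bar u$, the phases do not depend on $s$. That part equals $\beta\mathcal Ru$, with
$$\mathcal Ru=\mathrm ie^{\mathrm i(2\ell-1)\varphi_0}\bar u,\qquad\beta=\frac{h^2\mu^2}{2\omega_0}\sum_sw_s .$$
Since $w_s\asymp(2\ell-1-2s)h$ and $\omega_0\asymp\sqrt M$, we have $\beta\asymp\ell^2\eta^3$.

The $w_s$ are positive and decreasing, so Abel summation gives $|\sum_sw_se^{-2\mathrm is\varphi_0}|\le w_0/\sin\varphi_0\le C\ell/\omega_0$. The coefficient of $u$ is therefore $O(\ell\eta^2)$. ∎

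*Proof of Theorem 2(a).* We have $hM^{3/2}T^2\le\sqrt\kappa$, so the claim is trivial unless $\kappa$ is large. We may thus assume that $\eta\le\kappa^{-1/2}$ is small. In $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, take $\mu=M/4$ and
$$H_j=mI+\mu(e_0+e_j)(e_0+e_j)^T,\qquad H^\circ=mI+\mu e_0e_0^T .$$
Then $V_j=\mu(e_0e_j^T+e_je_0^T+e_je_j^T)$. Let $\ell=\min\{N,\lfloor1/(4g)\rfloor\}$, so that $\ell h\asymp T$, $2\ell\varphi_1\le1$ and $\ell\eta^2\le1$.

Apply (5) to the $2\ell$ central steps of a sweep, starting from $ue_0$. For $s<\ell$, coordinate $j_s$ is zero when it is first visited. The stiff coordinate is therefore unperturbed during these steps, and $e_0^Ty_s=e_0^Ty_s^0$. Coordinate $j_s$ is next visited at $t=2\ell-1-s$, when
$$e_{j_s}^Ty_t=-h\mu w_s\,e_0^Ty_s^0 .$$
Inserting this in (5) shows that the $e_0$ component of $Y(ue_0)$ is exactly $u+\mathcal E_\ell u$, whatever the permutation.

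By Lemma 9, both singular values of this map are at least $\beta-C$. If this number is positive, the map is onto, and we may choose $u\ne0$ so that the final $e_0$ component has zero position in the original variables. By Lemma 5, its velocity then has modulus at least $ce^{-g\ell}(\beta-C)|u|$. Finally, $|u|\asymp\|z\|$ because $e_0^THe_0=e_0^TH^\circ e_0$, and $\beta\asymp hM^{3/2}T^2$. ∎

To make successive echoes accumulate, we add a sign symmetry and tune the stiff frequency.

**Proposition 10.** *There are absolute constants $c_1,C_1$ with the following property. Suppose $\theta\ge C_1$ and $C_1gN\le b\le c_1$. Then there is a target in dimension at most $18\theta^2$ for which the sweep map $P=e^{-2\mathrm iN\Phi}Y$ satisfies:*

*(i) $\mathbb EP$ has a real eigenvalue $\lambda$ with $e^{-gN}\lambda\ge1+cb$;*

*(ii) $\mathbb E|Pu|^2\le(\lambda^2+CR)|u|^2$ for all $u$.*

*Proof.* By the choice of constants, the quantities
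$$N\eta^2=b/\theta,\qquad\eta,\qquad gN,\qquad\kappa^{-1/2}=gN/\theta,\qquad R/b=1/\theta+b$$
are all as small as we wish. Let $q=\lceil16\theta^2\rceil$. Then $2q\le34N\cdot N\eta^2\le N$, so $N_0=2q\lfloor N/(2q)\rfloor\ge N/2$.

In $\mathbb R^{q+1}$, let $a_1,\dots,a_{N_0}$ run equally often through the $2q$ vectors $e_0\pm e_p$, $1\le p\le q$. Let the remaining $a_j$ equal $e_0$, and put $H_j=mI+\mu a_ja_j^T$ with $\mu\in[M/8,M/4]$. Assumption 1 holds.

The mean $H$ has eigenvalue $m+\mu$ on $e_0$ and eigenvalue $m+\mu N_0/(Nq)$ on its orthogonal complement. By (3),
$$N\varphi_1\le2\sqrt{g^2N^2+\theta^2/(4q)}\le1/2 .$$
As $\mu$ ranges over $[M/8,M/4]$, the angle $2N\varphi_0$ covers an interval of length at least $c\theta\ge2\pi$. Fix $\mu$ so that $2N\varphi_0\in2\pi\mathbb Z$.

Conjugation by $\operatorname{diag}(1,-1,\dots,-1)$ permutes the matrices $H_j$. Hence $\mathbb EY$ and each map $u\mapsto G_{t,s}$ preserve the plane $\mathbb Ce_0$ and its orthogonal complement.

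We have $V_je_0=\pm\mu e_p$ when $a_j=e_0\pm e_p$, and $V_je_0=0$ otherwise. So $\mathcal E=\frac{N_0}{N-1}\mathcal E_N$ on $\mathbb Ce_0$. By Lemmas 8 and 9, on this plane
$$\mathbb EP=\mathbb EY=I+\beta'\mathcal R+O(R),\qquad\beta'\asymp b .$$
The real $2\times2$ matrix $\mathbb EP-I$ has trace $O(R)$ and determinant $-\beta'^2+O(bR)$. Thus $\mathbb EP$ has a real eigenvalue $\lambda=1+\beta'+O(R)$. Since $R$ and $gN$ are small compared with $b$, (i) follows.

On the complement, $\Omega=\omega_1I$ and $Nh\omega_1\le N\varphi_1\le1/2$. There, (7) and (13) give $|G_{t,s}|\le3\eta^2|u|$, and hence $\|\mathcal E\|\le CN\eta^2$. It follows that $\|\mathbb EP\|\le\lambda+CR$ on the whole space. By Lemma 8, the variance of $Pu$ is at most $CR|u|^2$. This proves (ii). ∎

*Proof of Theorem 2(b).* Here $T=Nh$ and $\varepsilon=(\eta^2/g)(1+\theta)$, with $\eta\le\eta^2/g\le1$. Hence $N\ge\theta\ge\varepsilon-1$ and $b/(gN)\ge\varepsilon-1$.

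If $b\le c_1$, Proposition 10 applies. Otherwise, replace $M$ by the smaller value for which $b=c_1$. The new value of $\theta$ is $(c_1N)^{1/3}$, which is at least $C_1$ when $\varepsilon$ is large. In particular it exceeds $gN$, so the new $M$ exceeds $m$. Also $C_1gN\le c_1$ when $Nh\gamma$ is small. The proposition applies again, and its target belongs to the original class.

The sweeps are independent and the noise is centred. In the coordinates of Lemma 5, the mean is therefore multiplied by $e^{-gN}\mathbb EP$ at each sweep. Take $z_0$ corresponding to the eigenvector in (i). ∎

*Proof of Corollary 3.* By (12), estimate (1) with any finite prefactor implies stability. Write $h=x\gamma/M$, so that
$$\varepsilon=x+x\min\{\theta,\sqrt\kappa\},\qquad\theta=xN/\sqrt\kappa,\qquad Nh\gamma=\theta/\sqrt\kappa .$$
Let $K$ be a large absolute constant.

(a) The two parts of Theorem 1 give stability for $x\le c/\sqrt{\min\{d,\kappa\}}$. For the converse, let $s=c'\sqrt{\min\{d,\kappa\}}$ with $c'$ small, and let $x=K/s$. This is at most one for large $d$ and $\kappa$. Since $\eta\le1$, we can choose $N$ with $\theta\in[s,2s]$. Then $Nh\gamma\le2c'$, $\varepsilon\ge K$ and $18\theta^2\le d$. Theorem 2(b) gives an unstable target, which we pad to dimension $d$ with coordinates of curvature $m$.

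(b) We have $\varepsilon\le x+x^2N/\sqrt\kappa$, which is small for $x\le c\kappa^{1/4}N^{-1/2}$. For the converse, take $x=K\kappa^{1/4}N^{-1/2}$. In the stated range of $N$ we have $x\le1$, and $Nh\gamma=KN^{1/2}\kappa^{-3/4}$ is small. Since $\varepsilon\ge K^2$, Theorem 2(b) applies. ∎

*Proof of Theorem 4.* Under the first set of hypotheses, $\eta\le c_0\kappa^{-1/2}$. Therefore $N\eta^2\le c_0^2$ and $b^2=N\eta^2\cdot N^3\eta^4\le N\eta^2$. Lemma 8 gives $\mathbb E|Yu|^2\le e^{CN\eta^2}|u|^2$ for a complete RR epoch, and $CN\eta^2\le gN/2$ for small $c_0$. By Lemmas 6 and 7 with $\tau=Nh$, an incomplete epoch at either end costs a bounded factor. This proves (1) for RR-UBU.

Under the second set of hypotheses,
$$\theta\asymp\kappa^{1/6},\qquad b\asymp\kappa^{-1/6},\qquad gN\asymp R\asymp\kappa^{-1/3},$$
so Proposition 10 applies. Let $u$ be a unit eigenvector for $\lambda$, and let $P_1,P_2,\dots$ be the successive sweep maps. The vector $P_l\cdots P_1u$ has mean $\lambda^lu$. By (ii), its variance is at most $\lambda^{2l}(e^{ClR}-1)$.

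Take $l=\lfloor c'\kappa^{1/3}\rfloor$, with $c'\le1/2$ so small that this variance is at most $\lambda^{2l}/40$. Chebyshev's inequality gives $|P_l\cdots P_1u|\ge\lambda^l/2$ with probability at least $9/10$. By (i), $(e^{-gN}\lambda)^l\ge e^{c\kappa^{1/6}}$. The result follows with $k=2Nl\le\kappa$, after decreasing $c$ to absorb the constant factors. ∎
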